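# Binary Directed Factor Graphs Have No Efficient Complete Rule for Conditional Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*The conditional independencies implied by a Bayesian network or a Markov random field can all be found by graph search. Frey introduced directed factor graphs together with a search rule of the same kind. We show that for binary variables, no polynomial-time rule for these graphs is both sound and complete. Deciding whether one graph implies one independence is complete for the complement of the succinct existential theory of the reals. It is therefore coNEXP-hard, and the impossibility needs no complexity assumption. Our construction uses zero entries and functions with many children. With one child and at most three arguments per function, the problem is still coNP-hard for every fixed number of states $q\ge2$, even for strictly positive distributions. In contrast, when state spaces may have any finite size, we give a sound and complete linear-time rule for graphs whose normalization components are acyclically ordered.*

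## 1 INTRODUCTION

One reason to draw a graphical model is to learn which independencies hold before choosing any numbers. For Bayesian networks (BNs), the Bayes-ball algorithm answers such questions in linear time (Shachter 1998). It is *sound*, reporting only implied independencies, and *complete*, reporting all of them. It remains complete when the variables are known to be binary (Meek 1995). The separation rules for Markov random fields (Geiger and Pearl 1993) and chain graphs (Peña 2009) are also complete for binary variables.

Frey (2003) extended factor graphs with directed edges and proposed a Bayes-ball rule for them. In his models a conditional distribution may be a product of several functions, and only the product has to be normalized. This lets the graph of a mixture of experts display independencies that its BN misses. We ask how far the rule can be improved. Can some efficient rule find every independence that a directed factor graph implies?

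For binary variables the answer is no. Local normalization is a system of polynomial equations, and the structure of the graph alone can make it encode an arbitrary succinctly described system. The table summarizes our results for the graphs defined in Sec. 2.

| States per variable | Graphs | Deciding an independence |
|---|---|---|
| any finite number | all | linear time (Theorem 1) |
| fixed $q\ge2$ | one child and at most three arguments per function | coNP-hard (Theorem 2) |
| two | all | co-succ$\exists\mathbb R$-complete (Theorem 3) |

The class succ$\exists\mathbb R$ was introduced by van der Zander, Bläser and Liśkiewicz (2023). It lies between NEXP and EXPSPACE.

The closest earlier lower bounds that we know concern inputs richer than one unlabeled graph. Implication is coNP-hard for a BN annotated with context-specific independencies (Corander et al. 2019). It is coNEXP-hard for an arbitrary list of independencies among binary variables (Makowski 2024). With unrestricted state spaces, it is undecidable for two BNs imposed simultaneously (Li 2024). In our problem no independencies, contexts or table entries can be stipulated. Our hardest graphs have two layers of variables and just one unblocked path between the query variables. The difficulty is to decide whether that path can carry any dependence.

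We begin with definitions and the rule for unrestricted state spaces. We then show how a fixed number of states makes functions compete for a shared child. After that we prove the main theorem, and we close with its consequences.

## 2 DIRECTED FACTOR GRAPHS

A *directed factor graph* is a bipartite directed acyclic graph on variables and functions. The arguments of a function are all of its neighbors, and its *children* are the variables it points to. Every variable is a child of at least one function.

**Components.** Declare two variables equivalent if they are children of the same function, and take the transitive closure. The classes are the *components*. A function with children belongs to their component. The arguments of these functions that lie outside the component are its *inputs*. A function without children, called a *normalization function*, is assigned to one component and may depend only on its inputs. As is usual for chain graphs, we assume that the components can be ordered so that all inputs come from earlier components.

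**Local normalization.** A *parameterization* gives each function a nonnegative real table such that, for every component $K$ and every value of its inputs,

$$\sum_{x_K}\ \prod_{f\text{ belongs to }K} f=1. \qquad (1)$$

This is the condition in Sec. 3.1 of Frey (2003). The product of all the functions is then a distribution $P$.

A *query* consists of a graph, distinct variables $a,b$, and a set $C$ of other variables. It asks whether $a\perp b\mid C$ holds in every parameterization with the permitted state spaces. No tables are part of the query.

## 3 UNRESTRICTED STATE SPACES

Frey's rule needs a correction when functions have several children. Consider $a\to f\to x\leftarrow h\to b$, with a fair binary prior on $a$. The rule blocks the only path at the unobserved collider $x$. However, the tables $f=\mathbf 1[a=x]$ and $h=\mathbf 1[x=b]$ satisfy (1) and make $a=b$.

The remedy is to take ancestors by components, as for chain graphs (Lauritzen 1996). *Keep* every component that meets $\{a,b\}\cup C$ and, recursively, every component containing an input of a kept component. Delete all other components with their functions, and delete $C$. Call $a$ and $b$ *separated* if no path joins them in what remains, ignoring directions. This test takes linear time.

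**Theorem 1.** *The statement $a\perp b\mid C$ holds for all finite state spaces and all parameterizations if and only if $a$ and $b$ are separated.*

*Proof.* By (1), the deleted components can be summed out in reverse order. If $a$ and $b$ are separated, then for each value of $C$ the remaining product splits into two factors on disjoint sets of variables, one containing $a$ and the other $b$. Independence follows.

Conversely, let $a=w_0,h_1,w_1,\dots,h_k,w_k=b$ be a remaining path. Give every variable an independent fair sign as one coordinate, and write $r_i$ for the sign of $w_i$. Draw further signs $t_1,\dots,t_k$, independently given these, with

$$P(t_i\mid r_{i-1},r_i)=\frac{e^{t_ir_{i-1}}\,e^{t_ir_i}}{2\cosh(r_{i-1}+r_i)}. \qquad (2)$$

Store a copy of $t_i$ in every variable of the component of $h_i$ and of all components downstream from it.

This distribution comes from a parameterization. Indicators on the children of each function make the copies within a component agree. In each downstream component, one more indicator ties them to an input that holds $t_i$. If $h_i$ has a child, it can carry (2). If it has none, it carries the reciprocal of the denominator, and each exponential goes to a function of the same component that has a child and the required input. Each fair sign contributes a factor $1/2$ to its own component. Then (1) holds.

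Given $t$, the joint table of $r_0$ and $r_k$ is proportional to a product of invertible $2\times2$ matrices, so these signs are dependent. The fair signs of the variables in $C$ are independent of $(r_0,\dots,r_k,t)$. Every $t_i$ is stored in $a$, $b$ or $C$, because its component was kept. If $a\perp b\mid C$ held, conditioning also on the copies in $a$ and $b$ would give $r_0\perp r_k\mid t$, a contradiction. ∎

## 4 A FIXED NUMBER OF STATES

Suppose $z$ is the child of two functions $f(a,x,z)$ and $g(x',b,z)$, while $x$ and $x'$ have another common child $w$ through a single function. Observing $z$ and $w$ opens a path from $a$ to $b$. Yet if $z$ is binary, $a\perp b\mid z,w$ always holds, for the following reason.

**Lemma 1.** *Let $z$ have $q$ states, and let nonnegative tables satisfy $\sum_z\prod_j f_j(y_j,z)=1$, where the $y_j$ are disjoint tuples of variables. If the product is not identically zero at $z=z_0$, then at most $q-1$ of the functions $f_j(\cdot,z_0)$ are nonconstant.*

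*Proof.* Let $Q(y,z)\propto\prod_j f_j(y_j,z)$. Under $Q$ the $y_j$ are uniform and independent, and they are also independent given $z$. If $f_j(\cdot,z_0)$ is nonconstant, there is a mean-zero function $h_j(y_j)$ for which $u_j(z)=E[h_j\mid z]$ is nonzero at $z_0$. For $i\ne j$ we have $E[u_iu_j]=E[h_ih_j]=0$. Thus these $u_j$ and the constant $1$ are nonzero orthogonal vectors in a space of dimension at most $q$. ∎

The lemma lets us encode paths that avoid forbidden pairs (Gabow, Maheshwari and Osterweil 1976).

**Theorem 2.** *Fix $q\ge2$. Deciding queries on $q$-state variables is coNP-hard, even if every function has exactly one child and at most three arguments. The same holds if only strictly positive parameterizations are permitted.*

*Proof.* Given a formula in conjunctive normal form, build an undirected graph by placing blocks in series between $a$ and $b$. Each clause gives a block of parallel routes, one per literal. For each pair of complementary literal occurrences, create a label and put it on one new edge of each of the two routes. Also add $q-2$ blocks, each a single route containing one edge with this label. Pad the routes with extra edges so that none is empty and no two labeled edges meet. Give each padding edge a label of its own. The formula is satisfiable exactly when some path from $a$ to $b$ uses each label at most $q-1$ times.

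Make every vertex a variable with a prior function, and make every label a variable. An edge $xx'$ labeled $z$ becomes a function with parents $x,x'$ and child $z$. Let $C$ be the set of labels.

Suppose $a$ and $b$ are dependent given some value of $C$. The edges whose functions are nonconstant at that value must connect $a$ to $b$. By Lemma 1 they use each label at most $q-1$ times, so the formula is satisfiable.

Conversely, take such a path and use uniform priors. Generate each label by tossing $q-1$ coins and reporting the position of the first head, or $q$ if there is none. Each path edge $xx'$ with this label controls a different coin, whose probability of tails is $1/2+\mathbf 1[x=x']/6$. The other coins are fair. The resulting conditional distribution is positive and has one factor per coin, so it factorizes as required. When every label equals $q$, the table of $(a,b)$ is proportional to a power of the invertible matrix $\bigl(1/2+\mathbf 1[x=x']/6\bigr)_{x,x'}$. Hence $a$ and $b$ are dependent. ∎

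## 5 THE EXACT COMPLEXITY FOR BINARY VARIABLES

**Theorem 3.** *Deciding queries on binary variables is co-succ$\exists\mathbb R$-complete under polynomial-time reductions. Hardness holds for graphs with two layers of variables, no normalization functions, and only one component containing more than one variable.*

We use two published facts.

* The following problem is succ$\exists\mathbb R$-hard. A system consists of equations $x=1$, $x+y=z$ and $xy=z$. It is given by Boolean circuits that map $j$, written in binary, to the indices of the unknowns in the $j$th equation of each type. Does it have a real solution? See van der Zander, Bläser and Liśkiewicz (2023), Theorem 5.3 and the proof of Lemma 6.4.
* The class succ$\exists\mathbb R$ equals nondeterministic exponential time on a real RAM (Bläser et al. 2024, Lemma 2).

The second fact gives the upper bound. To establish a dependence, guess all tables, check nonnegativity and (1), and find a value $c$ with $\det\bigl(P(a,b,C=c)\bigr)_{a,b}\ne0$.

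For the lower bound, we make a dependence force a solution of a decoding problem. We then make decoding express functional dependencies, Boolean circuits and real equations, in that order.

### 5.1 From Dependence to Decoding

A *decoding system* has a set $D$ of bits and two further bits $m=(m_1,m_2)$. It specifies distinct *sources* $s_1,\dots,s_k\in D$, a nonempty *view* $T_i\subseteq D$ for each source, and a nonempty set $U\subseteq D$. A *solution* is a distribution on $(D,m)$, together with real functions $v_1(T_1,m),v_2(T_2),\dots,v_k(T_k)$, such that:

* **(S1)** Every value of $s=(s_1,\dots,s_k)$ has positive probability.
* **(S2)** $E[v_i\mid s]=s_i$, and $E[v_iv_j\mid s]=s_is_j$ for $i\ne j$.
* **(S3)** $\Pr(m\mid D)\propto\eta(m,U)\lambda(m,T_1)$ for some nonnegative tables $\eta,\lambda$.

Thus each source has an unbiased estimator, and the errors are uncorrelated. A solution is *exact* if $s$ is uniform, $D$ is a function of $s$, $v_i=s_i$ for $i\ge2$, and $\lambda=1$.

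**Lemma 2.** *From a decoding system one can construct in polynomial time a binary query of the form in Theorem 3 with the following properties. A parameterization violating the independence yields a solution. An exact solution yields a parameterization violating the independence.*

*Proof.* Introduce root variables $x_i,x_i'$ for $0\le i\le k$, each with a prior function. For $1\le i\le k$, add a *link* function with parents $x_{i-1}',x_i$ and a new child of its own. The remaining component consists of $D$, $m$ and a new bit $z$. Its functions are

$$F(z,D),\qquad \eta(m,U),\qquad n_i(x_i,x_i',z)\quad(0\le i\le k),$$

$$f_i(x_i,s_i)\quad(1\le i\le k),\qquad g_1(x_1',T_1,m),\qquad g_i(x_i',T_i)\quad(2\le i\le k).$$

In these functions, roots are parents and all other arguments are children. Let $a=x_0$ and $b=x_k'$, and let $C$ contain every variable that is not a root.

Fix a value $c$ of $C$, in which $z=z_0$. The matrix $P(a,b,C=c)$ is a scalar times a product of diagonal matrices, link matrices, and the matrices $N_i=n_i(\cdot,\cdot,z_0)$.

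*From a dependence to a solution.* Suppose this matrix is invertible. Then every $N_i$ is invertible. Write $x=(x_i,x_i')_{i\ge1}$. Condition (1) reads

$$\sum_z n_0(x_0,x_0',z)R(x,z)=1,\qquad R(x,z)=\prod_{i\ge1}n_i(x_i,x_i',z)\sum_{D,m}F\eta\prod_{i\ge1}f_ig_i.$$

The span of the two matrices $n_0(\cdot,\cdot,z)$ contains both the all-ones matrix and the invertible matrix $N_0$. The two matrices are therefore linearly independent, so the coefficient $R(x,z_0)$ does not depend on $x$. It is positive because $P(C=c)>0$. In particular, $N_1,\dots,N_k$ have positive entries.

Define a distribution

$$Q(x,D,m)\propto F(z_0,D)\,\eta(m,U)\prod_{i\ge1}f_ig_i.$$

Its marginal on $x$ is proportional to $\prod_i1/N_i(x_i,x_i')$. The entrywise reciprocal of a positive invertible $2\times2$ matrix is invertible. So under $Q$ the pairs $(x_i,x_i')$ are mutually independent, and $\operatorname{Cov}(x_i,x_i')\ne0$.

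Given $(D,m)$, all $2k$ of these roots are independent. The mean $u_i=E[x_i\mid D,m]$ depends only on $s_i$. The mean $v_i=E[x_i'\mid D,m]$ depends only on $T_i$, and on $m$ if $i=1$. We set it to zero at arguments of probability zero. Since $\operatorname{Cov}(u_i,v_i)=\operatorname{Cov}(x_i,x_i')\ne0$, the bit $s_i$ takes both values and $u_i$ is a nonconstant affine function of it.

Consequently, every $w_i\in\operatorname{span}\{1,s_i,v_i,s_iv_i\}$ is the conditional mean, given $(D,m)$, of a function of $(x_i,x_i')$. The pairs are independent both conditionally and unconditionally, so

$$E\prod_iw_i=\prod_iEw_i. \qquad (3)$$

Taking each $w_i$ to be the indicator of a value of $s_i$ gives (S1). Multiplying one or two of these indicators by the corresponding $v_i$ gives

$$E[v_i\mid s]=E[v_i\mid s_i],\qquad E[v_iv_j\mid s]=E[v_i\mid s_i]\,E[v_j\mid s_j].$$

Because $\operatorname{Cov}(s_i,v_i)\ne0$, an affine change of each $v_i$ gives (S2). Finally, (S3) holds with $\lambda=\sum_{x_1'}g_1$.

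*From an exact solution to a dependence.* Use uniform priors, and put $F(z,D)=\Pr(D)$ and $\eta(m,U)=\Pr(m\mid U)$. Let $n_0$ and each link make their child equal to the parity of their parents with probability $2/3$. Let $f_i$ be $2/3$ if $x_i=s_i$ and $1/3$ otherwise. Put $g_i(1,\cdot)=1/2+\epsilon v_i$ and $g_i(0,\cdot)=1/2-\epsilon v_i$, with $\epsilon>0$ small enough to keep these positive.

Then $Q=F\eta\prod_if_ig_i$ is a distribution on $(x,D,m)$. Given $s$, the roots are independent, and $Q(x_i'=1\mid s)=1/2+\epsilon s_i$. Hence $Q(x)=\prod_iM_i(x_i,x_i')$, where each $M_i$ is positive and invertible. For $i\ge1$ put $n_i(x_i,x_i',z)=1/M_i(x_i,x_i')$. Now (1) holds. For every $c$ of positive probability, all matrices in the product for $P(a,b,C=c)$ are invertible. ∎

### 5.2 From Decoding to Functional Dependencies

A *wire system* consists of symbols called *wires*, of which $n$ are designated *input wires*, and a list of *dependencies* $Y\to y$. Here $Y$ is a set of wires not containing $y$. An *assignment* makes every wire a Boolean function of $e\in\{0,1\}^n$. The $i$th input wire must be $e_i$ or its complement, and for each dependency the values of $Y$ must determine the value of $y$. We always include the dependency of every other wire on the set of input wires.

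To turn this into a decoding system, we use the masking of the butterfly network (Ahlswede et al. 2000; Dougherty and Zeger 2006). The bits $e_1,\dots,e_n$ are sources, with $s_1=e_1$. Each wire $y$ has a *bundle* $B_y$, consisting of one non-source bit $d_y$ and several new sources called *masks*. The set $D$ consists of $e$ and the bundles.

A mask $r\in B_y$ has view $(B_y\setminus\{r\})\cup S$. The masks and their sets $S$ are:

1. two masks with $S=\{e_1,\dots,e_n\}$;
2. for each dependency $Y\to y$, one mask with $S$ the union of the bundles of $Y$;
3. if $y$ is the $i$th input wire, one mask with $S=\{e_i\}$.

For $i\ge2$, the view of $e_i$ is the bundle of the $i$th input wire. The sets $T_1$ and $U$ are unions of bundles, to be chosen later.

**Lemma 3.** *In every solution there is an assignment such that*

$$d_y=y(e)\oplus\bigoplus_{\text{masks }r\in B_y}r. \qquad (4)$$

*Conversely, for any assignment, (4) makes every source except possibly $e_1$ a function of its view.*

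*Proof.* Consider the two masks $r,r'$ of the first kind. Their views contain only one non-source bit, so their estimators have the form

$$v=\alpha+\beta d_y,\qquad v'=\alpha'+\beta'd_y,$$

with coefficients depending on the sources in the respective views. Let $p(s)=E[d_y\mid s]$. By (S2), $\alpha+\beta p(s)=r$. Flipping $r$ does not change $\alpha$ or $\beta$, so $\beta$ never vanishes. It follows that $p$ depends only on $e$ and the masks of $y$. Likewise $\beta'$ never vanishes. By (S2) again,

$$0=\operatorname{Cov}(v,v'\mid s)=\beta\beta'p(1-p).$$

So $d_y$ is a deterministic function of $e$ and its own masks.

Now $D$ is a function of $s$, and (S2) says that each mask is a function of its view. Flipping a mask of $y$ can change nothing in its view except $d_y$, so it must flip $d_y$. This proves (4) for some functions $y(e)$.

Suppose $e$ and $e'$ agree on $Y$ but not on $y$, for a dependency $Y\to y$ with mask $r$. With all other masks zero, $(e,r=0)$ and $(e',r=1)$ give $r$ the same view, which is impossible. So the dependencies hold. The same argument shows that the $i$th input wire is a function of $e_i$.

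If that function were constant, flipping $e_i$ would change no input wire, and hence no bundle. By (S3) it would not change the conditional distribution of $m$ either. The estimator of $e_i$ would then violate (S2). Thus we have an assignment.

For the converse, the parity of a bundle reveals its wire, which recovers $e_i$ for $i\ge2$. For each mask, the set $S$ determines $y(e)$, and (4) then determines the mask. ∎

### 5.3 From Functional Dependencies to Circuits

Dependencies do not name particular Boolean functions, so we must force a nonlinear one indirectly. Binary networks that require nonlinear codes are known (Dougherty, Freiling and Zeger 2004). Our gadget uses the Greenberger–Horne–Zeilinger parity argument (Mermin 1990). Testing a clause by whether a signal gets through follows Rasala Lehman and Lehman (2004) and the switches of Li (2021). In this subsection, arithmetic is modulo 2.

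**Lemma 4.** *Let $\Phi$ be a Boolean circuit with no constant output bit. One can construct in polynomial time a wire system with input wires $\xi=(\xi_1,\dots,\xi_h)$, five further input wires, and a list $V$ of wires, such that every assignment satisfies*

$$V=\Phi(\xi+\delta)+\delta'$$

*for some constant vectors $\delta,\delta'$. There is an assignment with uncomplemented inputs and $V=\Phi(\xi)$.*

*Proof.* Regard all wires as functions of the input wires. Call the further inputs $t_1,t_2,\alpha_1,\alpha_2,\alpha_3$.

*Sums.* Suppose two wires $y,y'$ are already forced to take all four pairs of values. Add a third wire, and require any two of the three to determine the other. The new wire must be $y+y'$ up to a constant, and $y+y'$ meets the requirement. Constants do not affect dependencies, so we use such sums freely.

*Products.* For each $i$, write $t_3=\xi_i$ and introduce new wires $A_1,A_2,A_3$. For $\{j,k,l\}=\{1,2,3\}$ impose

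$$\{\alpha_j,t_k,t_l\}\to A_j,\qquad \{A_j,t_k,t_l\}\to\alpha_j, \qquad (5)$$

$$\{\alpha_j,\ \alpha_k,\ t_j+t_k,\ t_l\}\to A_j+A_k, \qquad (6)$$

$$\{\alpha_1+t_1,\ \alpha_2,\ \alpha_3,\ t_1+t_2,\ t_1+t_3\}\to A_1+A_2+A_3. \qquad (7)$$

The functions $A_j=\alpha_j+t_kt_l$ satisfy these, since $t_1t_2+t_1t_3+t_2t_3=t_1+(t_1+t_2)(t_1+t_3)$.

In any assignment, (5) gives

$$A_j=\alpha_j+\kappa_jt_kt_l+\kappa_{jk}t_k+\kappa_{jl}t_l+\text{constant}.$$

This justifies the sums in (6) and (7). Flipping $t_j$ and $t_k$ in (6) shows that $\kappa_j=\kappa_k$ and $\kappa_{jk}=\kappa_{kj}$. Let $\kappa$ be the common value of the $\kappa_j$. Flipping $\alpha_1,t_1,t_2,t_3$ preserves the left side of (7) and changes its right side by $1+\kappa$. Hence $\kappa=1$.

Define the *slope* of a wire $y$ to be $y|_{t_1=0}+y|_{t_1=1}$. We have shown that $A_2$ has slope $\xi_i+\delta_i$, where $\delta_i=\kappa_{21}$.

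*Gates.* We may assume that all outputs of $\Phi$ are gates. Give each node $\nu$ of the circuit a wire $L_\nu$. For the $i$th circuit input, use the wire $A_2$ just constructed. For a gate, introduce $L_\nu$ and $V_\nu$ with

$$\{\xi_1,\dots,\xi_h\}\to V_\nu,\qquad \{\alpha_2,t_1,V_\nu\}\to L_\nu,\qquad \{L_\nu,t_1,V_\nu\}\to\alpha_2.$$

In either case $L_\nu$ is $\alpha_2$ plus a function of $t_1$ and $\xi$. So we may form $L_\nu+t_1$, whose slope is the complement of the slope of $L_\nu$. These two wires represent the literals $\nu$ and $\neg\nu$.

Write the defining relation of each gate as a set of clauses. For each clause, require $t_1$ to be determined by the wires of its literals together with all input wires other than $t_1$. This says exactly that, for every value of the other inputs, some literal has slope 1.

The slopes therefore evaluate the circuit at $\xi+\delta$. At a gate, the slope of $L_\nu$ is a function of the bit $V_\nu$. At an output this slope is nonconstant, so it is $V_\nu$ or its complement. Let $V$ list these output wires.

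For the last assertion, take $V_\nu=\nu(\xi)$ and $L_\nu=\alpha_2+t_1\nu(\xi)$. ∎

### 5.4 From Circuits to Real Equations

An *incidence system* is a list of triples $(\tau,\rho,\sigma)$, where $\tau$ is a bit, $\rho$ names a *row* and $\sigma$ names a *column*. Each row occurs with $\tau=1$ for at most one column. A *realization* assigns vectors $\ell_\rho\in\mathbb R^4$ and $p_\sigma\in\mathbb R^4\setminus\{0\}$ such that, for every listed triple,

$$\langle\ell_\rho,p_\sigma\rangle=0\iff\tau=0.$$

A circuit $\Phi(\xi)=(\rho(\xi),\sigma(\xi))$ describes the system whose triples are $(\xi_1,\rho(\xi),\sigma(\xi))$.

**Lemma 5.** *Realizability of incidence systems described by circuits is succ$\exists\mathbb R$-hard, even when no output bit is constant.*

*Proof.* We use von Staudt's geometric arithmetic, as in Mnëv (1988). One row can express that a given column lies outside the span of certain others. Take a column $o$, include it in every such span, and require all other columns to lie outside $\mathbb Ro$. They become points of the projective plane of $\mathbb R^4/\mathbb Ro$.

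We can now require that two points differ, or that a point lie off the line through two others. We can also require three points to be collinear, by asking that a new column lie outside their span with $o$. Conversely, any planar configuration satisfying such requirements lifts to a realization.

Take four distinct points $O,I,X,Y$, no three collinear. Choose coordinates in which $O=(0,0)$, $I=(1,1)$, and $X,Y$ are the horizontal and vertical points at infinity. Let $J$ lie on both $OI$ and $XY$. Represent an unknown $x$ by a point on $OI$ and off $XY$, that is, by $(x,x)$. The point $(x,y)$ is determined by being collinear with $Y,(x,x)$ and with $X,(y,y)$. Then:

* $x=1$ exactly when $(x,x)$, $I$ and $Y$ are collinear;
* $x+y=z$ exactly when $(0,y)$, $(x,z)$ and $J$ are collinear;
* $xy=z$ exactly when $O$, $(1,y)$ and $(x,z)$ are collinear.

Each unknown and equation contributes a bounded number of triples. Their names are easily computed from its index and the given circuits. So we can construct in polynomial time a circuit that lists the triples, with repetitions. Finally, reserve the all-zeros and all-ones names for two isolated triples with $\tau=0$. This makes every output bit nonconstant. ∎

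### 5.5 Proof of Theorem 3

Take the circuit from Lemma 5 and apply Lemma 4, with $\xi_1$ as the first input wire. Form the decoding system of Sec. 5.2. Let $T_1$ be the union of the bundles of the output wires for $\rho$, and let $U$ be the corresponding union for $\sigma$. Apply Lemma 2. All of this takes polynomial time. We show that the independence can fail exactly when the incidence system is realizable.

Suppose it fails. Lemma 2 gives a solution, Lemma 3 gives an assignment, and Lemma 4 describes the output wires. Set all masks to zero and write $\zeta=\xi\oplus\delta$. By (S1), every $\zeta$ occurs. The value of $T_1$ depends only on $\rho(\zeta)$, and the value of $U$ depends only on $\sigma(\zeta)$. Also $e_1=\zeta_1\oplus\gamma$ for a constant bit $\gamma$. Define vectors indexed by the four values of $m$:

$$p_\sigma(m)=\eta(m,U),\qquad \ell_\rho(m)=\lambda(m,T_1)\bigl(v_1(T_1,m)-\gamma\bigr).$$

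By (S2) and (S3),

$$\langle\ell_{\rho(\zeta)},p_{\sigma(\zeta)}\rangle=(e_1-\gamma)\sum_m\eta(m,U)\lambda(m,T_1).$$

The sum is positive. Hence $p_{\sigma(\zeta)}\ne0$, and the inner product vanishes exactly when $\zeta_1=0$. This is a realization.

Conversely, take a realization. Choose a linear form that vanishes at no $p_\sigma$, and rescale the $p_\sigma$ so that it equals 1 on all of them. They now lie in a three-dimensional affine space. Enclose them in a tetrahedron in that space, with vertices $o_m$ indexed by $m\in\{0,1\}^2$. Rescale each row so that its required nonzero inner product, if it has one, equals 1.

Let the sources be uniform, and define $D$ by (4) and the last assignment in Lemma 4. Then $T_1$ reveals $\rho(\xi)$ and $U$ reveals $\sigma(\xi)$. Draw $m$ according to the barycentric coordinates of $p_\sigma$, and put $v_1=\langle\ell_\rho,o_m\rangle$. We obtain

$$E[v_1\mid s]=\langle\ell_{\rho(\xi)},p_{\sigma(\xi)}\rangle=\xi_1=e_1.$$

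By Lemma 3, all other sources are recovered without error. This is an exact solution, so by Lemma 2 the independence can fail. ∎

## 6 CONCLUSIONS

Theorem 3 makes the binary problem coNEXP-hard, and hence EXP-hard. By the time hierarchy theorem, there is an $\epsilon>0$ such that every sound and complete deterministic algorithm takes more than $2^{n^\epsilon}$ steps on infinitely many queries, where $n$ is the length of the query. Short certificates are ruled out too. If either the implied or the non-implied queries formed a language in NP, we would get NEXP = EXP = NP, contrary to the nondeterministic time hierarchy theorem. So no efficiently checkable refinement of the notion of an open path characterizes dependence.

The construction also shows that rational tables are not enough. Apply it to the equations $y=1$, $y+y=z$, $xx=z$. The resulting independence fails for some real parameterization. Every step from a violating parameterization to a solution of the equations preserves rationality, and $\sqrt2$ is irrational. The same independence therefore holds for *every* parameterization with rational entries.

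These effects come from combining local normalization with a fixed number of states. By Theorem 1, a graph search suffices once that restriction is lifted. We have not determined the exact complexity for fixed $q>2$, for strictly positive tables, or for functions of bounded arity. In these cases, with arity at least three, Theorem 2 gives coNP-hardness.
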